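# A NONSMOOTH TRUST-REGION METHOD CAN STALL ON A CONVEX FUNCTION WITHOUT EVER CALLING ITS LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trust region method of Akbari, Peyghami and Yousefpour takes its model gradient from the Goldstein subdifferential, builds BFGS matrices from ordinary subgradients, and performs a line search when a trial step gives insufficient reduction. Its convergence theorem assumes that the matrices stay bounded. We show that the line search does not make this assumption superfluous. If the tolerances are small relative to the initial radius and the subproblems are solved accurately, there is a coercive convex piecewise linear function on $\mathbb R^3$ on which the method converges to a nonstationary point from an open set of starting points. Along these runs the model gradient is always the least-norm subgradient at the limit, the matrices have bounded condition numbers, every step is accepted, and the radius never changes. For convex piecewise linear functions on $\mathbb R^2$, with exact least-norm subgradients and exact subproblem solutions, stalling at a constant radius is possible for at most finitely many radii. Changing the rules that call the line search and update the radius restores convergence for arbitrary matrices.

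**Key words:** *nonsmooth trust region method, line search, Goldstein subdifferential, BFGS update, counterexample*

**Mathematics Subject Classification:** *49J52, 90C26, 90C53*

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

with a locally Lipschitz objective $f$. A trust region (TR) method whose model uses information at the current point only can converge to a nonstationary point of (1.1), even if $f$ is convex and piecewise linear [3, 5]. A known remedy is to collect subgradients from a neighborhood, in the manner of Goldstein [9]. The Ntrust algorithm [2] collects them from the trust region by the procedure of Mahdavi-Amiri and Yousefpour [12], and uses their shortest convex combination $v_k$ as the model gradient. The Ltrust algorithm of Akbari, Peyghami and Yousefpour [1] adds a line search along $-v_k$, which is called when the trial step fails a sufficient reduction test.

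In these algorithms the model matrix $B_k$ is a BFGS matrix, formed from subgradients at the iterates and not from the vectors $v_k$. The convergence theorem [1, Theorem 4.2] assumes that the eigenvalues of $B_k$ stay in a compact subset of $(0,\infty)$, but no step of the algorithm enforces this. For a convex function with Lipschitz gradient, no such upper bound is needed: BFGS matrices then grow at most linearly, and TR methods tolerate linear growth [14]. Leconte and Orban [10] treat growing matrices for composite problems. At a kink, however, the secant equation can force much faster growth; see [8].

Safeguarded BFGS updates for nonsmooth problems have been developed, for example, in [6]. The unmodified update has mostly been studied within the line search method of Lewis and Overton [11]. Xie and Wächter [17] proved that this method does not stall on a class of functions with two affine pieces. Asl and Overton [4] showed that its scaled memoryless version can fail. The closest earlier result is due to Xie [16], who constructed a run of full BFGS that converges to a nonstationary vertex of a coercive convex polyhedral function on $\mathbb R^2$. In these failures the direction is computed from one gradient at the current point, which is the weakness that the Goldstein subdifferential is meant to remove.

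Ltrust is in a much stronger position. At each iteration that produces a trial step, it has already verified that a step of length $\Delta_k$ along $-v_k$ reduces $f$, and it has a line search with which to take that step. This suggests the question studied here: *does the line search protect Ltrust from its own BFGS matrices, at least on convex functions?*

We show that it does not, when the tolerances are small and the subproblems are solved accurately (Theorem 4.1). On a convex piecewise linear function of three variables, and from an open set of starting points, the iterates spiral into a nonstationary vertex. The method knows the exact steepest descent direction at that vertex from the first iteration on. Every step achieves at least twice the predicted reduction, so the line search is never called.

Cycles that repeat up to scaling are a familiar device in BFGS counterexamples; see Dai [7]. Our construction has two further ingredients. First, when the model gradient is constant, the BFGS recursion reduces to a sum of positive rank-one terms. Second, a very slight kink enlarges the next step enormously. By placing such kinks suitably, we make a whole neighborhood follow one self-similar orbit.

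Section 2 recalls the algorithm, and Section 3 constructs and stabilizes the orbit. Section 4 proves the main theorem and a complementary result in the plane. Section 5 gives a convergent modification, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial f$ is the Clarke subdifferential. A point $x$ is stationary if $0\in\partial f(x)$. The Goldstein subdifferential of radius $\Delta$ is

$$\partial_\Delta f(x)=\operatorname{conv}\{\xi:\ \xi\in\partial f(z),\ \|z-x\|\le\Delta\}.$$

The Armijo condition for a vector $w\neq0$ and a step length $\alpha$ is

$$f\left(x-\alpha\frac{w}{\|w\|}\right)-f(x)\le -c_1\alpha\|w\|. \tag{2.1}$$

Given $x$, $\Delta$ and $\delta$, the MY algorithm [12] maintains a finite set $W$ of subgradients evaluated within distance $\Delta$ of $x$. It returns the least-norm element $w$ of $\operatorname{conv}W$ if $\|w\|\le\delta$ or if (2.1) holds with $\alpha=\Delta$. Otherwise it adds a subgradient outside $\operatorname{conv}W$ and repeats.

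In our examples, $f$ is a maximum of finitely many affine functions. We follow the usual convention that *a subgradient evaluation returns the gradient of an active piece*, with ties broken arbitrarily.

**Algorithm 2.1: Ltrust [1]**

**Step 0:** Choose $0<\Delta_1\le\Delta_0$, $\eta\ge0$, $\delta_1,\theta_\Delta,\theta_\delta,c_1\in(0,1)$ and $0<c_2<c_3<1<c_4$. Choose $x_1$ and $\xi_1\in\partial f(x_1)$, and put $B_1=I$, $k=1$.

**Step 1:** Compute $v_k$ by the MY algorithm with data $x_k,\Delta_k,\delta_k$.

**Step 2:** Stop if $\|v_k\|\le\eta$. If $\|v_k\|\le\delta_k$, multiply $\Delta_k$ by $\theta_\Delta$ and $\delta_k$ by $\theta_\delta$, keep the other data, increase $k$ and return to Step 1. Otherwise put $\delta_{k+1}=\delta_k$.

**Step 3:** Obtain $p_k$ by minimizing $m_k(p)=v_k^Tp+\frac12p^TB_kp$ subject to $\|p\|\le\Delta_k$.

**Step 4:** If $f(x_k+p_k)-f(x_k)\le c_1v_k^Tp_k$, proceed to Step 5. Otherwise backtrack to a length $\alpha_k\ge\Delta_k$ satisfying (2.1) for $x_k$ and $v_k$. Put $x_{k+1}=x_k-\alpha_kv_k/\|v_k\|$ and $\Delta_{k+1}=\theta_\Delta\Delta_k$, and proceed to Step 6.

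**Step 5:** Let $\rho_k=(f(x_k+p_k)-f(x_k))/m_k(p_k)$. If $\rho_k<c_2$, put $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_\Delta\Delta_k$. Otherwise put $x_{k+1}=x_k+p_k$ and keep the radius, except that $\Delta_{k+1}=\min\{\Delta_0,c_4\Delta_k\}$ when $\rho_k>c_3$ and $\|p_k\|=\Delta_k$.

**Step 6:** Evaluate $\xi_{k+1}\in\partial f(x_{k+1})$ and let $y_k=\xi_{k+1}-\xi_k$. If $y_k^Tp_k>0$, put

$$B_{k+1}=B_k-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{y_ky_k^T}{y_k^Tp_k}. \tag{2.2}$$

Otherwise put $B_{k+1}=B_k$. Increase $k$ and return to Step 1.

**Remark 2.1.** Ntrust differs from Ltrust only when the test in Step 4 fails, so our counterexamples apply to it as well. We count $\rho_k=c_2$ as a success, as in the analysis of [1].

**Remark 2.2.** In [1], Step 3 uses the CG-Steihaug method. For positive definite $B_k$, the norms of the conjugate gradient iterates started at zero increase to $\|B_k^{-1}v_k\|$ [15]. Hence, if $\|B_k^{-1}v_k\|<\Delta_k$, that method can stop only through its residual test.

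## 3 BFGS Updates with a Frozen Model Gradient

Let $\psi$ be a maximum of linear functions and let $v\neq0$. The *frozen iteration* for $(\psi,v)$ is

$$p_k=-B_k^{-1}v,\qquad x_{k+1}=x_k+p_k, \tag{3.1}$$

where $B_k$ is updated as in Step 6 with subgradients of $\psi$. We work in $\mathbb R^3$ and put $e=(0,0,1)^T$. For a positive definite matrix $M$, let $S(M)=1/(e^TM^{-1}e)$.

**Lemma 3.1.** *Let $v=\kappa e$ with $\kappa>0$, let $M$ be positive definite, and let $0<S^-<S(M)$. Then $B=M-S^-ee^T$ is positive definite, and*

$$p=-B^{-1}v=-\frac{\kappa M^{-1}e}{1-S^-/S(M)}.$$

*If $y^Tp>0$, the BFGS update of $B$ with the pair $(p,y)$ is*

$$\left(M+\frac{yy^T}{y^Tp}\right)-S(M)ee^T.$$

*Proof.* The Cauchy–Schwarz inequality gives $S(M)(e^Tx)^2\le x^TMx$, so $B$ is positive definite. The formula for $p$ follows from $BM^{-1}e=(1-S^-/S(M))e$. Finally, $Bp=-\kappa e$ and $p^TBp=\kappa^2/(S(M)-S^-)$. The matrix subtracted in (2.2) is therefore $(S(M)-S^-)ee^T$. □

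Let $R$ be the quarter turn $(r,s,t)\mapsto(-s,r,t)$. For $j\in\mathbb Z$, define 8-periodic sequences by

$$a_0=(1,0,1)^T,\quad a_1=(4,1,0)^T,\quad a_{j+2}=Ra_j,\quad b_j=a_{j+1}-a_j.$$

Put $\phi(x)=\max_ja_j^Tx$. Since $a_5=-a_1$, we have $\phi\ge0$. Let $\Omega_j$ be the open convex cone on which $a_j^Tx$ exceeds the other seven linear functions.

We record some elementary facts about these vectors. We have

$$b_0=(3,1,-1)^T,\quad b_1=(-4,0,1)^T,\quad b_2=(-1,3,-1)^T,\quad b_3=(0,-4,1)^T.$$

Any three consecutive $b_j$ are linearly independent, and

$$e=\sum_{l=1}^3\beta_{j,l}\,b_{j-l},\qquad
(\beta_{j,1},\beta_{j,2},\beta_{j,3})=\begin{cases}(-2,\,5,\,6),& j\text{ odd},\\ (-\frac32,\,-2,\,\frac12),& j\text{ even}.\end{cases} \tag{3.2}$$

Let $u_2=\frac1{16}(1,1,4)^T$, $u_3=3(3,5,12)^T$ and $u_{j+2}=Ru_j$. Then

$$b_{j-1}^Tu_j=b_{j-2}^Tu_j=0,\qquad b_{j-3}^Tu_j=\beta_{j,3},\qquad
-b_j^Tu_j=\begin{cases}24,& j\text{ odd},\\ \frac18,& j\text{ even}.\end{cases} \tag{3.3}$$

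The inner products of $a_0,\dots,a_7$ with $(1,1,4)^T$ are $5,5,5,3,3,-5,3,-3$. Those with $(3,5,12)^T$ are $15,17,17,17,9,-17,7,-17$. Hence

$$a_i^Tu_j=\phi(u_j)\quad\text{exactly when}\quad i\equiv j-2,\ j-1\ \text{or}\ j\pmod 8. \tag{3.4}$$

For $\lambda\ge2$ and $\omega\in[\frac1{16},\frac1{12}]$, let $w_j=\lambda^j$ for even $j$ and $w_j=\omega\lambda^j$ for odd $j$. Put

$$M_j=\sum_{i<j}w_ib_ib_i^T,\qquad q_j=M_j^{-1}e,\qquad S_j=S(M_j),\qquad A_j=M_j-S_{j-1}ee^T.$$

The series converges, and

$$M_{j+2}=\lambda^2RM_jR^T,\qquad q_{j+2}=\lambda^{-2}Rq_j,\qquad S_{j+2}=\lambda^2S_j. \tag{3.5}$$

**Lemma 3.2.** *There are $\lambda$, $\omega$ and $\kappa>0$ such that $S_{j-1}<S_j$ for all $j$, and the vectors*

$$s_j=-\kappa A_j^{-1}e,\qquad z_j=-\sum_{i\ge j}s_i$$

*have the following properties for all $j$:*

*(a) $w_jb_j^Ts_j=1$ and $b_j^Ts_j>s_j^TA_js_j$;*

*(b) $z_j\in\Omega_j$;*

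*(c) the triples $(s_j,s_{j+1},s_{j+2})$ and $(s_j,s_{j+1},z_{j+2})$ are linearly independent.*

*Moreover, $(z_j,A_j)_{j\ge0}$ is a run of the frozen iteration for $(\phi,\kappa e)$. With $\Lambda=\lambda^8$, it satisfies $z_{j+8}=z_j/\Lambda$ and $A_{j+8}=\Lambda A_j$.*

*Proof.* All limits are taken as $\lambda\to\infty$ and are uniform in $\omega$. By (3.5), it suffices to verify each property for two consecutive values of $j$.

The last three terms of $M_j$ give $M_j\succeq c\lambda^{j-3}I$ with an absolute constant $c>0$. Thus $\|q_j\|\le\lambda^{3-j}/c$ for all $j$. In the identity

$$e=M_jq_j=\sum_{i<j}(w_ib_i^Tq_j)\,b_i,$$

the terms with $i\le j-4$ therefore sum to $O(1/\lambda)$. Comparison with (3.2), and then with (3.3), yields

$$w_{j-l}b_{j-l}^Tq_j\to\beta_{j,l}\quad(l=1,2,3),\qquad w_{j-3}q_j\to u_j. \tag{3.6}$$

In particular, $S_j/w_{j-3}\to1/(e^Tu_j)>0$. Hence $S_{j-1}/S_j\to0$, and $N_j:=(1-S_{j-1}/S_j)^{-1}\to1$. By Lemma 3.1, $s_j=-\kappa N_jq_j$.

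The equation in (a) says that $\kappa$ equals $\kappa_j:=-1/(N_jw_jb_j^Tq_j)$. This number depends only on the parity of $j$. By (3.3) and (3.6),

$$\lambda^3\kappa_0\to8\omega,\qquad \lambda^3\kappa_1\to\frac1{24\omega}.$$

For large $\lambda$, the continuous function $\kappa_0-\kappa_1$ of $\omega$ is negative at $\frac1{16}$ and positive at $\frac1{12}$. Choose $\omega$ to be a zero, and let $\kappa=\kappa_0=\kappa_1$. Then $0<\kappa=O(\lambda^{-3})$, and

$$\frac{s_j^TA_js_j}{b_j^Ts_j}=\frac{\kappa^2w_j}{S_j-S_{j-1}}=O(\lambda^{-3}).$$

This proves (a) for large $\lambda$.

Next, $z_j/\kappa=\sum_{i\ge j}N_iq_i$. Using (3.6) for the first terms and the bound on $\|q_i\|$ for the rest, we obtain

$$\begin{aligned}
w_{j-3}\,z_j/\kappa&\to u_j,\\
w_{j-2}\,b_{j-2}^Tz_j/\kappa&\to\beta_{j,2}+\beta_{j+1,3}\in\{\tfrac{11}2,\,4\},\\
w_{j-1}\,b_{j-1}^Tz_j/\kappa&\to\beta_{j,1}+\beta_{j+1,2}+\beta_{j+2,3}\in\{2,\,4\}.
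\end{aligned}$$

For large $\lambda$, the first limit and (3.4) show that only the pieces $j-2$, $j-1$ and $j$ can be active at $z_j$. The other two limits give $a_{j-2}^Tz_j<a_{j-1}^Tz_j<a_j^Tz_j$. This proves (b).

By (3.3), the inner products of $b_{j-3},b_{j-2},b_{j-1}$ with $u_j,u_{j+1},u_{j+2}$ form a triangular matrix with nonzero diagonal. So these three vectors $u_i$ are independent. After rescaling their members, both triples in (c) converge to $(u_j,u_{j+1},u_{j+2})$. This proves (c) for large $\lambda$.

Finally, $z_{j+1}=z_j+s_j$, and by (b) the gradient difference along this step is $b_j$. By (a) and Lemma 3.1, the update of $A_j$ is $M_j+w_jb_jb_j^T-S_jee^T=A_{j+1}$. The scaling relations follow from (3.5). □

We now fix these values of $\lambda,\omega,\kappa$ and make the orbit attracting. Choose $\sigma>0$ so small that the points

$$Z_j=(1+\sigma)z_j,\qquad X_j=Z_j+\sigma s_j$$

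lie in $\Omega_j$ for all $j$. Note that $Z_{j+1}=X_j+s_j$.

We will split $\Omega_j$ by a slight kink through $X_j$. The iterates will approach this kink in tiny steps, and crossing it will release one step close to $s_j$. An error in position is thereby projected onto the plane of the kink. As in deadbeat control, we choose the planes so that finitely many projections remove the error.

**Lemma 3.3.** *There is an 8-periodic sequence of vectors $n_j$, with $n_j^TX_j=0$ and $n_j^Ts_j>0$, such that the projections*

$$\Pi_j=I-\frac{s_jn_j^T}{n_j^Ts_j}$$

*satisfy $\Pi_3\Pi_2\Pi_1\Pi_0=0$.*

*Proof.* For $0\le j\le7$ we choose a two-dimensional subspace $P_j$ that contains $X_j$ but not $s_j$, and let $n_j$ be a suitably oriented normal.

Since $X_j=Z_{j+2}-s_j-(1+\sigma)s_{j+1}$, Lemma 3.2(c) shows that $s_j,s_{j+1},X_j$ are independent. For $j\neq1$, we may therefore take $P_j=\operatorname{span}\{X_j,s_{j+1}\}$.

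Choose $h\neq0$ in $P_0\cap\operatorname{span}\{s_2,s_3\}$. By Lemma 3.2(c), $h$ is not parallel to $s_1$, so $P_0=\operatorname{span}\{h,s_1\}$. The point $X_1=X_0+s_0+\sigma s_1$ is not in $P_0$. Hence $X_1,h,s_1$ are independent, and we may take $P_1=\operatorname{span}\{X_1,h\}$.

Now $\Pi_0$ has range $P_0$, and $\Pi_1P_0=\mathbb Rh$. Since $\Pi_2s_2=0$ and $\Pi_2s_3=s_3$, we have $\Pi_2h\in\mathbb Rs_3$. Finally, $\Pi_3s_3=0$. □

**Proposition 3.4.** *There are a maximum $\psi\ge0$ of sixteen linear functions, a vector $v\neq0$, a positive definite initial matrix and an open ball $U$ with the following property. Every run of the frozen iteration started in $U$ splits into cycles of uniformly bounded length. During cycle $i=0,1,\dots$, the points $\Lambda^ix_k$ lie in a fixed bounded set, and $\Lambda^{-i}B_k$ is one of sixteen fixed matrices.*

*Proof.* We take $v=\varepsilon e$ and

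$$\psi(x)=\max_j\ \max\{a_j^Tx,\ (a_j+\nu_jn_j)^Tx\},$$

where $\varepsilon>0$ is small and the 8-periodic numbers $\nu_j>0$ are to be determined. We first construct the matrices and then follow the iterates.

*The matrices.* For 8-periodic sequences $\mu,\nu$ near zero, put $\hat b_j=b_j-\nu_jn_j$ and

$$\hat M_j=\sum_{i<j}w_i\big(\mu_in_in_i^T+\hat b_i\hat b_i^T\big),\qquad \hat M_j'=\hat M_j+w_j\mu_jn_jn_j^T.$$

These matrices are polynomial in $(\mu,\nu)\in\mathbb R^{16}$ and equal $M_j$ at the origin. They are multiplied by $\Lambda$ when $j$ increases by 8. Let $\hat q_j=\hat M_j^{-1}e$ and $\hat S_j=S(\hat M_j)$, and define $\hat q_j'$ and $\hat S_j'$ in the same way from $\hat M_j'$.

From $\hat M_j^{-1}-(\hat M_j')^{-1}=\hat M_j^{-1}(\hat M_j'-\hat M_j)(\hat M_j')^{-1}$ we get

$$1-\hat S_j/\hat S_j'=\mu_jD_j,\qquad D_j=w_j\hat S_j(n_j^T\hat q_j)(n_j^T\hat q_j'). \tag{3.7}$$

Define also

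$$d_j=-\frac{\hat q_j}{1-\hat S_{j-1}'/\hat S_j},\qquad F_j=-\frac{w_j\hat b_j^T\hat q_j'}{D_j},\qquad G_j=w_jn_j^Td_j.$$

At $(\mu,\nu)=0$ we have $d_j=s_j/\kappa$, and $D_j,F_j,G_j$ are positive. These three scalars are 8-periodic in $j$ and smooth near the origin.

Consider the sixteen equations

$$\mu_j-\varepsilon F_j(\mu,\nu)=0,\qquad \nu_j-\varepsilon\mu_jG_j(\mu,\nu)=0. \tag{3.8}$$

At $\varepsilon=0$ they have the solution $(\mu,\nu)=0$, and their Jacobian in $(\mu,\nu)$ is the identity. For small $\varepsilon>0$, the implicit function theorem gives a solution with $0<\mu_j=O(\varepsilon)$ and $0<\nu_j=O(\varepsilon^2)$. For this solution put

$$C_j=\hat M_j-\hat S_{j-1}'ee^T,\qquad C_j'=\hat M_j'-\hat S_jee^T.$$

We have $\hat S_{j-1}'<\hat S_j$ by continuity, and $\hat S_j<\hat S_j'$ by (3.7). Lemma 3.1, applied with $v=\varepsilon e$, shows that both matrices are positive definite and gives the following two transitions.

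(T1) The step of $C_j$ is $p=\varepsilon d_j$. For $y=\nu_jn_j$, the second equation in (3.8) gives $yy^T/(y^Tp)=w_j\mu_jn_jn_j^T$. The updated matrix is therefore $C_j'$.

(T2) By (3.7) and the first equation in (3.8), the step of $C_j'$ is

$$s_j'=-\frac{\varepsilon\hat q_j'}{\mu_jD_j}=\frac{\hat q_j'}{w_j\hat b_j^T\hat q_j'}=s_j+O(\varepsilon),$$

where the last equality uses Lemma 3.2(a). Since $\hat b_j^Ts_j'=1/w_j$, the update with $y=\hat b_j$ is $C_{j+1}$.

*The iterates.* Choose $r_0>0$, independent of $\varepsilon$, so that two conditions hold for $0\le j\le8$. First, the closed $r_0$-neighborhood $\mathcal N_j$ of the segment $[Z_j,X_j]$ lies in $\Omega_j$. Second, $n_j^Tx<0$ whenever $\|x-Z_j\|\le r_0$. The latter is possible because $n_j^TZ_j=-\sigma n_j^Ts_j<0$. For small $\varepsilon$, compactness gives

$$\psi(x)=a_j^Tx+\nu_j\max\{0,n_j^Tx\}\quad\text{near }\mathcal N_j.$$

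Suppose that an iterate $x$ satisfies $\|x-Z_j\|\le r_0$ and has the matrix $C_j$. While the evaluated gradient remains $a_j$, we have $y=0$ and the step $\varepsilon d_j$ is repeated. Within $\mathcal N_j$, the gradient changes to $a_j+\nu_jn_j$ after $O(1/\varepsilon)$ steps, at a point $x'$ with $0\le n_j^Tx'\le\varepsilon n_j^Td_j$. Since $d_j=s_j/\kappa+O(\varepsilon)$ and $\Pi_jZ_j=X_j$, we have

$$x'=X_j+\Pi_j(x-Z_j)+O(\varepsilon). \tag{3.9}$$

By (T1), the matrix becomes $C_j'$. The next iterate is

$$x''=x'+s_j'=Z_{j+1}+\Pi_j(x-Z_j)+O(\varepsilon). \tag{3.10}$$

This description is valid whenever the right-hand sides of (3.9) and (3.10) are within $r_0$ of $X_j$ and $Z_{j+1}$, respectively. Indeed, $[x,x']\subset\mathcal N_j$ by convexity, and the gradient at $x''$ is $a_{j+1}$. By (T2), the matrix at $x''$ is then $C_{j+1}$.

Let $L=\max_j\|\Pi_j\|\ge1$, and let $U$ be the open ball with center $Z_0$ and radius $r_0/(2L^8)$. Start at $x\in U$ with the matrix $C_0$. By induction on $j=0,\dots,7$, the deviations in (3.9) and (3.10) equal

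$$\Pi_j\cdots\Pi_0(x-Z_0)+O(\varepsilon),$$

uniformly on $U$. For small $\varepsilon$ their norms are less than $r_0$, so all eight passages are as described.

By Lemma 3.3, the cycle ends at the point $Z_8+O(\varepsilon)=Z_0/\Lambda+O(\varepsilon)$. For small $\varepsilon$ this point lies in $U/\Lambda$, and its matrix is $C_8=\Lambda C_0$. Since $\psi$ is positively homogeneous, the substitution $(x,B)\mapsto(\Lambda x,B/\Lambda)$ maps runs to runs. The cycle therefore repeats indefinitely. □

## 4 Convergence Analysis

It remains to make Ltrust execute the frozen iteration. We tilt $\psi$ so that every step gives a large reduction, and add a linear piece that supplies the model gradient.

**Theorem 4.1.** *There is an absolute constant $\tau>0$ with the following property. Suppose that the parameters of Algorithm 2.1 satisfy*

$$\max\{\eta,\delta_1\}<\tau c_1\Delta_1. \tag{4.1}$$

*Suppose also that the subproblems are solved exactly, or by the CG-Steihaug method with relative residual tolerance at most $\tau$. Then there are a coercive convex piecewise linear function $f:\mathbb R^3\to\mathbb R$, a vector $v\neq0$ and a nonempty open set $U$ such that every run with $x_1\in U$ is infinite and has the following properties.*

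*(i) For every $k$, $v_k=v$. This vector is the least-norm element of both $\partial_{\Delta_k}f(x_k)$ and $\partial f(0)$.*

*(ii) For every $k$, the test in Step 4 is passed, $\rho_k\ge2$ and $\Delta_k=\Delta_1$.*

*(iii) The iterates converge R-linearly to the nonstationary point $0$. The norms of the $B_k$ tend to infinity, but their condition numbers are bounded.*

*There are also a second such function and a single starting point for which (i)–(iii) hold and $y_k^Tp_k>p_k^TB_kp_k$ for every $k$.*

*Proof.* We use the runs of Proposition 3.4 for the first assertion, and the run of Lemma 3.2, with $\psi=\phi$, for the second. The argument is the same in both cases.

*Normalization.* For invertible $J$, the frozen iteration is invariant under

$$(x,\psi,v,B)\mapsto\big(Jx,\ \psi\circ J^{-1},\ J^{-T}v,\ J^{-T}BJ^{-1}\big).$$

This substitution preserves $y_k^Tp_k$ and $p_k^TB_kp_k$. Taking $J$ to be the square root of the initial matrix, we may assume that $B_1=I$.

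Write the resulting data as $\bar\psi(x)=\max_i\bar a_i^Tx\ge0$ and $\bar v$. Let $\Gamma$ bound the norms of all iterates, let $\chi$ bound the condition numbers of all $B_k$, and put $\ell=\max_i\|\bar a_i\|/\|\bar v\|$.

The $B_k$ are positive multiples of finitely many matrices. Hence the relative residuals of conjugate gradients for the systems $B_kp=-\bar v$ take finitely many values. Choose $\tau$ smaller than every positive such value and smaller than $\|\bar v\|/(4\Gamma)$, in both cases. This choice does not depend on the parameters of the algorithm.

*The function.* Put

$$t=\frac{c_1\Delta_1}{4\Gamma},\qquad v=t\bar v,\qquad T=2\ell\chi+\frac2{c_1},\qquad g_i=t\bar a_i+Tv,$$

and define

$$f(x)=\max\Big\{\max_ig_i^Tx,\ \ v^Tx,\ \ \|x\|_\infty-K\Big\}.$$

Here $K$ is so large that the last term is strictly inactive for $\|x\|\le2\Delta_1$. The function $f$ is convex, piecewise linear and coercive. By (4.1), $\|v\|>\max\{\eta,\delta_1\}$.

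Multiplying the normalized iterates by $t$ gives runs of the frozen iteration for $(t\bar\psi,v)$, with the same matrices. Let $U$ be the set of their starting points. Let $(x_k,B_k)$ be such a run, with steps $p_k$. Then

$$\|x_k\|\le c_1\Delta_1/4,\qquad \|p_k\|\le\Delta_1/2. \tag{4.2}$$

The numbers $v^Tx_k$ decrease strictly to zero, so they are positive. Consequently

$$\max_ig_i^Tx_k=t\bar\psi(x_k)+Tv^Tx_k>v^Tx_k.$$

Near each $x_k$, the function $f$ thus equals $t\bar\psi$ plus the fixed linear function $Tv^Tx$, so both functions produce the same vectors $y_k$. We show by induction that Ltrust follows such a run with $\Delta_k=\Delta_1$ and $\delta_k=\delta_1$.

*Steps 1 and 2.* The ball of radius $\Delta_1$ about $x_k$ contains the origin and lies in the ball of radius $2\Delta_1$ about the origin. Hence

$$\partial_{\Delta_1}f(x_k)=\partial f(0)=\operatorname{conv}\big(\{v\}\cup\{g_i\}\big).$$

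Since $g_i^Tv\ge(T-\ell)\|v\|^2\ge\|v\|^2$, the least-norm element of this set is $v$, and $v$ satisfies (2.1) with $\alpha=\Delta_1$. The MY algorithm therefore returns $v$ as soon as $v\in W$.

If $v\notin W$, its candidate $w$ lies in $\operatorname{conv}\{g_i\}$, so $\|w\|\ge(T-\ell)\|v\|>\delta_1$. Using $f(x)\ge v^Tx$, $v^Tx_k>0$ and (4.2), we get

$$\begin{aligned}
f\left(x_k-\Delta_1\frac w{\|w\|}\right)-f(x_k)
&\ge-\Delta_1\|v\|\left(1+\frac{c_1(T+\ell)}4\right)\\
&>-c_1\Delta_1(T-\ell)\|v\|\ \ge\ -c_1\Delta_1\|w\|.
\end{aligned}$$

The strict inequality holds because $c_1(3T-5\ell)\ge6$. Thus $w$ passes neither stopping test, and a new gradient is added to $W$. There are finitely many gradients, so the output is $v_k=v$. Step 2 neither stops nor reduces the radius.

*Steps 3–5.* By (4.2), Remark 2.2 and the choice of $\tau$, Step 3 returns $p_k=-B_k^{-1}v$. We have $\|v\|\|p_k\|\le-\chi v^Tp_k$, and hence

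$$g_i^Tp_k\le Tv^Tp_k+\ell\|v\|\|p_k\|\le(T-\ell\chi)v^Tp_k\le v^Tp_k<0. \tag{4.3}$$

It follows that $f(x_k+p_k)-f(x_k)\le v^Tp_k=2m_k(p_k)$. The test in Step 4 is passed, and $\rho_k\ge2$. Since $\|p_k\|<\Delta_1$, the radius is unchanged.

This completes the induction and proves (i) and (ii). Property (iii) follows from the scaling relations in Proposition 3.4 and Lemma 3.2. The last assertion follows from Lemma 3.2(a). □

**Remark 4.2.** Several natural changes to the algorithm leave these runs intact.

- By (4.3), $v$ is also the shortest element of $\partial_{\Delta_k}f(x_k)$ in the norm defined by $B_k^{-1}$.
- By (4.3) again, $p_k$ minimizes the full nonsmooth model $\max\{g^Tp:g\in\partial_{\Delta_k}f(x_k)\}+\frac12p^TB_kp$. Indeed, this model majorizes $m_k$ and agrees with it at $p_k$.
- In the second example no update is skipped. Powell's damping, which acts only when $y_k^Tp_k<0.2\,p_k^TB_kp_k$ [13, Chapter 18], is never activated there.
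- Formula (2.2) of [1] writes the MY test with step length $\Delta_k\|w\|$ in place of $\Delta_k$. The proof covers this version after increasing $T$ so that $(T-\ell)\|v\|\ge1$, and increasing $K$ so that the last term of $f$ is inactive for $\|x\|\le\Delta_1(2+\|v\|)$.

The spiral needs three dimensions. The next theorem shows that, in the plane, the exact method cannot stall at a constant radius except for finitely many radii.

**Theorem 4.3.** *Let $f:\mathbb R^2\to\mathbb R$ be a maximum of finitely many affine functions. There is a finite set $E\subset\mathbb R$ with the following property. Consider an infinite run of Ltrust in which $v_k$ is the exact least-norm element of $\partial_{\Delta_k}f(x_k)$ and the subproblems are solved exactly. If $x_k$ converges, then either $\Delta_k\to0$ or $\Delta_k$ is eventually constant with value in $E$.*

*Proof.* Call the set on which a given piece is active a *cell*, and a point with a two-dimensional subdifferential a *vertex*. Let $E$ be the finite set of distances from vertices to nonempty cells.

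Suppose that $x_k\to\bar x$. The radius increases only when $\Delta_k=\|x_{k+1}-x_k\|$, and these step lengths tend to zero. Hence infinitely many reductions imply $\Delta_k\to0$, while finitely many imply that $\Delta_k$ is eventually a constant $\Delta$.

Assume the latter, with $\Delta\notin E$. All statements below concern large $k$. Every trial step is accepted, so $p_k\to0$ and $p_k=-B_k^{-1}v_k$. The nonzero vectors $v_k$ take finitely many values. It suffices to show that $y_k=0$ eventually, since $B_k$ is then constant, which contradicts $p_k\to0$. We use the inclusions $\partial f(x_k)\subset\partial f(\bar x)\subset\partial_\Delta f(x_k)$.

Suppose first that $\bar x$ is not a vertex. Choose $d\neq0$ orthogonal to all differences of elements of $\partial f(\bar x)$. By (2.2), $d^TB_kd$ is nonincreasing. Therefore

$$(v_k^Td)^2\le(-v_k^Tp_k)(d^TB_kd)\to0,$$

and $v_k^Td=0$ eventually. For a fixed $g\in\partial f(\bar x)$ we have $g^Tv_k\ge\|v_k\|^2>0$, so the $v_k$ are positive multiples of one vector $u\perp d$. Then $u^T(x_k-\bar x)$ decreases strictly to zero and is positive. Near $\bar x$, the function $f$ is affine on this open half-plane. Hence $y_k=0$.

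Now let $\bar x$ be a vertex, and translate it to the origin. Since $\Delta\notin E$, the cells within distance $\Delta$ of $x_k$ are eventually always the same. Thus $v_k=v$ is constant, and $v^Tx_k>0$. Near the origin, $f-f(0)$ is the support function of $\partial f(0)$, which gives

$$y_k^Tx_k\le0\le y_k^Tx_{k+1}. \tag{4.4}$$

Let $\pi_k=\det(x_k,x_{k+1})=\det(x_k,p_k)=\det(x_{k+1},p_k)$. If $\pi_k=0$, then $x_{k+1}$ is a positive multiple of $x_k$, and (4.4) gives $y_k^Tp_k=0$. The update is skipped, so $p_{k+1}=p_k$ and $\pi_{k+1}=0$. By induction the step is constant, which is impossible. Hence $\pi_k\neq0$.

Suppose that $\pi_k\pi_{k+1}<0$. Then $p_{k+1}\neq p_k$, so the update was performed and $y_k^Tp_k>0$. The secant equation gives

$$y_k^Tp_{k+1}=p_k^TB_{k+1}p_{k+1}=-v^Tp_k>0.$$

The vector $p=|\pi_{k+1}|p_k+|\pi_k|p_{k+1}$ satisfies $\det(x_{k+1},p)=0$ and $v^Tp<0$, so it is a negative multiple of $x_{k+1}$. But $y_k^Tp>0$, contrary to (4.4).

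Thus $\pi_k$ has constant sign, and the polar angle of $x_k$ is strictly monotone in the half-plane $v^Tx>0$. The iterates eventually remain in one open sector on which $f$ is affine near the origin. Again $y_k=0$. □

## 5 A Modified Line Search Rule

The test in Step 4 compares the reduction with $v_k^Tp_k$, which shrinks together with the trial step. It therefore cannot detect a step that is too short. The remedy is to use a threshold that does not involve $B_k$. Fix $c_0\in(0,c_1]$ and replace Steps 4 and 5 by the following step.

**Step 4′:** If

$$f(x_k+p_k)-f(x_k)\le-c_0\|v_k\|\min\{\Delta_k,\|v_k\|\},$$

put $x_{k+1}=x_k+p_k$. Otherwise obtain $x_{k+1}$ by the line search of Step 4. If $\|v_k\|\ge\Delta_k$, choose any $\Delta_{k+1}\in[\Delta_k,c_4\Delta_k]$; otherwise keep the radius. Proceed to Step 6.

The radius is now reduced only in Step 2. The next proof is the usual argument for Goldstein-type descent methods (compare [9, 12]), and is included for completeness.

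**Theorem 5.1.** *Let $f$ be locally Lipschitz, and let $\{x:f(x)\le f(x_1)\}$ be bounded. Run the modified algorithm with arbitrary matrices and arbitrary trial steps satisfying $\|p_k\|\le\Delta_k$. If $\eta>0$, it stops after finitely many iterations. If $\eta=0$ and it does not stop, every limit point of $\{x_k\}$ is stationary.*

*Proof.* Consider an infinite run. Each execution of Step 4′ reduces $f$ by at least $c_0\|v_k\|\min\{\Delta_k,\|v_k\|\}$. If Step 2 reduced the radius only finitely often, this amount would be bounded away from zero, which is impossible. Hence $\delta_k\to0$, and $\|v_k\|\le\delta_k$ infinitely often. In particular, $\eta=0$.

An increase of the radius is accompanied by a reduction of $f$ by at least $c_0\Delta_k^2$. So only finitely many increases start from a radius above any given positive number. Since the radius is reduced infinitely often, $\Delta_k\to0$.

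Suppose that a limit point $x^*$ is not stationary. By upper semicontinuity of $\partial f$, there are $r,\gamma>0$ such that every element of $\partial_{3r}f(x^*)$ has norm at least $\gamma$. For large $k$ with $\|x_k-x^*\|\le2r$, we have $\|v_k\|\ge\gamma>\max\{\delta_k,\Delta_k\}$. Step 4′ is then executed, and

$$f(x_k)-f(x_{k+1})\ge c_0\gamma\|x_{k+1}-x_k\|.$$

All late reductions in Step 2 therefore occur at distance more than $2r$ from $x^*$. The iterates must pass infinitely often from distance at most $r$ to distance more than $2r$. Each passage reduces $f$ by at least $c_0\gamma r$, a contradiction. □

## 6 Conclusions

The assumption on $B_k$ in the convergence theorem for Ltrust cannot be dropped, or weakened to a bound on condition numbers, even for convex piecewise linear functions and a random starting point. With small tolerances and accurate subproblem solutions, the BFGS matrices can make the steps summable while every test in the algorithm reports success. The line search does protect the method if it is called by a test independent of $B_k$ and does not itself reduce the radius.

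Our examples are in exact arithmetic, their constants have not been optimized, and their limit is a vertex at which many pieces meet. We do not know whether the same behavior occurs at a vertex with affinely independent gradients. Theorem 4.3 also leaves open whether a planar run can converge to a nonstationary point while its radius tends to zero.
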